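\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ve}{\varepsilon}
\newcommand{\kb}{\overline{k}}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\err}{\textup{err}}
\newcommand{\refup}{\textup{ref}}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\begin{frontmatter}

\title{How many agents does consensus-based model predictive control need\\ to stabilize an unstable plant?}
\author{Claude}
\date{Autonomous unpublished manuscript}

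\begin{abstract}
In consensus-based model predictive control, one system of $N$ agents is carried from each sampling time to the next and performs $\kb$ iterations in between. We ask when this finite system keeps an unstable plant bounded in probability, for all times and all initial data. We consider fully actuated plants with unconstrained additive control and a one-step quadratic loss for which the exact controller is contractive. The answer depends on the noise of the agents. With additive noise, no $N$ stabilizes an exponentially unstable linear plant. With non-degenerate isotropic noise of strength $\sigma\sqrt\tau$, subject to a contraction condition, the threshold for a normal system matrix of spectral radius $a$ is $\log N\sim c_*a^{2/\kb}/(2\sigma^2\tau)$ as $a\to\infty$, where $c_*\approx0.65$ is the value of an explicit variational problem. With anisotropic noise, enlarging the agent system need not help. For an explicit range of parameters, we give a linear plant with two inputs which, for all large $N$, is stabilized with isotropic noise and diverges with positive probability with anisotropic noise.
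\end{abstract}

\end{frontmatter}

\section{Introduction}

Consensus-Based Optimization (CBO) minimizes a function by letting $N$ agents drift towards a weighted mean of their positions while noise spreads them around it. The noise of an agent may be proportional to its distance from the mean, which is the isotropic model of \cite{pinnau}, or it may be scaled separately in each coordinate, which is the anisotropic model of \cite{carrillo21}. A constant can be added to keep it non-degenerate \cite{huang}. Convergence is mostly studied in the mean-field limit \cite{carrillo18,fornasier}. For the long-time behavior of finitely many agents on a fixed objective, we refer to \cite{bianchi,goettlich}.

Borghi and Herty \cite{borghi} use CBO as the solver of a Model Predictive Control (MPC) strategy. Their agents are never re-initialized: they perform $\kb$ iterations on one sub-problem and start the next one from where they stopped. For bounded controls and additive noise, they prove that the mean-field controller solves every sub-problem to any given accuracy. Their experiments use $32$ agents and anisotropic noise with an added constant.

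This coupling raises a question which has no counterpart for a fixed objective. If the plant is unstable and the agents lag behind the optimal control, then their error drives the next optimal control further away, at an exponential rate. A mean-field distribution with full support has mass everywhere, whereas finitely many agents have to catch up. How many are needed?

We answer this question for fully actuated plants with unconstrained additive control and a one-step quadratic loss. Let $a>1$ be the spectral radius of a linear plant. With additive noise the loop is unstable for every $N$ (Theorem \ref{t:necessary}). With isotropic noise, under contraction conditions on the exact controller and on the agents, finitely many agents stabilize the plant from every initial datum, even if $\kb=1$ (Theorem \ref{t:stable}, which also covers non-linear plants of linear growth). For normal matrices the two theorems give matching bounds, and the smallest admissible number of agents satisfies
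\[
\log N_{\min}\sim \frac{c_*}{2\sigma^2\tau}\,a^{2/\kb}\qquad\text{as } a\to\infty .
\]
Here $\sigma$ is the noise parameter, $\tau$ is the pseudo-time step and $c_*\approx0.65$ is a universal constant. With anisotropic noise and two inputs, the loop can be unstable for all large $N$, although the loss is a squared Euclidean distance (Theorem \ref{t:aniso}). This contrasts with static separable problems, where anisotropic noise is an advantage \cite{bonandin}.

We know of no earlier stability result for this loop. For a related CBO controller, finite agent systems, warm starts and closed-loop stability are listed as open in \cite{inoue}. The closest results concern Model Predictive Path Integral (MPPI) control, which draws fresh samples of fixed covariance at each step. With finitely many samples, Yoon and Kim \cite{yoon1,yoon2} prove practical stability up to the exit from a compact set, and Lei, Ne\v{s}i\'c and Pu \cite{lei} prove semi-global practical recurrence. With infinitely many samples, Ito, Honda and Wasa \cite{ito} show that an unstable plant needs a sufficiently large covariance; the role of the warm start is studied in \cite{hidden}. Pan et al.\ \cite{pan} show that a single sub-problem for an unstable plant may need exponentially many samples in the prediction horizon. These works treat more general plants and horizons than we do. On the other hand, our guarantee is global and holds for all times with one finite $N$, and the required $\log N$ is asymptotically exact.

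Some of the underlying ideas are known from other settings. The agents expand until they capture the optimal control and then contract, like the zooming quantizers of Brockett and Liberzon \cite{brockett}. Comparing their expansion rate with the instability of the plant follows the logic of data-rate theorems \cite{nair}. For evolution strategies, expansion rates on linear functions are computed in \cite{chotard}, and the unreliability of coordinate-wise mutative step sizes is a classical observation \cite{ostermeier}.

Section \ref{sec:problem} introduces the plant and Section \ref{sec:cbo} the agent dynamics. The threshold is proved in Section \ref{sec:analysis}. Section \ref{sec:aniso} treats anisotropic noise, and we close with some open questions.

\section{Problem settings}
\label{sec:problem}

We consider the control system and the MPC loss
\begin{equation}\label{eq:plant}
x_{(n+1)}=\Phi_s(x_{(n)})+u_{(n)},\qquad
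L_n(u)=\big|\Phi_s(x_{(n)})+u-x^{\refup}_{(n+1)}\big|^2+\nu|u|^2,
\end{equation}
with $x_{(n)},u_{(n)}\in\R^d$, a measurable map $\Phi_s$, a parameter $\nu>0$ and a reference satisfying $|x^{\refup}_{(n)}|\le w$. This is the problem analyzed in \cite[Section 4]{borghi}, with the identity as input matrix and without box constraints. We remove the constraints because no bounded control stabilizes an exponentially unstable linear plant globally.

Up to an additive constant, $L_n(u)$ equals $(1+\nu)|u-u^*_{(n)}|^2$, and
\begin{equation}\label{eq:ustar}
u^*_{(n)}=\frac{x^{\refup}_{(n+1)}-\Phi_s(x_{(n)})}{1+\nu},\qquad
x_{(n+1)}=x^{\refup}_{(n+1)}-\nu u^*_{(n)}+\big(u_{(n)}-u^*_{(n)}\big).
\end{equation}
For the stability result we require exact MPC to be contractive.

\begin{assumption}\label{a:plant}
There are $a\ge1$ and $\vartheta\in(0,1)$ such that $|\Phi_s(x)|\le a|x|$ for all $x$, and $a\nu/(1+\nu)\le\vartheta$.
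\end{assumption}

Under this assumption, \eqref{eq:ustar} gives
\begin{equation}\label{eq:target0}
|u^*_{(n+1)}|\le\vartheta|u^*_{(n)}|+a|u_{(n)}-u^*_{(n)}|+2aw .
\end{equation}

\section{Consensus-Based Optimization in closed loop}
\label{sec:cbo}

Since the agents are never re-initialized, we count all CBO iterations with a single index $k\ge0$. We call $v_k:=u^*_{(\lfloor k/\kb\rfloor)}$ the \emph{target}. For $U=(U^1,\dots,U^N)$ and $\alpha>0$, the consensus point is
\[
m[U,v]=\frac{\sum_iU^i\exp(-\alpha(1+\nu)|U^i-v|^2)}{\sum_i\exp(-\alpha(1+\nu)|U^i-v|^2)},\qquad m_k:=m[U_k,v_k].
\]
Given the parameters $\lambda,\sigma,\tau>0$ of \cite{borghi}, with $\lambda\tau<1$, we set $\rho=1-\lambda\tau$ and $s=\sigma\sqrt\tau$. The agents and the applied control are
\begin{equation}\label{eq:cbo}
U^i_{k+1}=m_k+\rho\,(U^i_k-m_k)+s\,D^i_k\theta^i_k,\qquad
u_{(n)}=m\big[U_{(n+1)\kb},u^*_{(n)}\big],
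\end{equation}
where the $\theta^i_k\sim\mathcal N(0,I_d)$ are independent. For a constant $\ts>0$, we compare three choices:
\begin{align*}
D^i_k&=\ts&&\text{(additive noise)},\\
D^i_k&=|U^i_k-m_k|+\ts&&\text{(isotropic noise)},\\
D^i_k&=\textup{diag}\big(|(U^i_k-m_k)_1|+\ts,\dots,|(U^i_k-m_k)_d|+\ts\big)&&\text{(anisotropic noise)}.
\end{align*}
The first is analyzed in \cite{borghi}. The third is the noise of the experiments there, except that we insert absolute values so that it is non-degenerate. The last two coincide for $d=1$.

We call the loop \emph{stable} if $(x_{(n)})_{n\ge0}$ is bounded in probability for every initial datum $(x_{(0)},U_0)$. We call it \emph{unstable} if, for every initial datum, $|x_{(n)}|\to\infty$ exponentially fast with positive probability. For stability, we ask that the multiplicative part of \eqref{eq:cbo} contracts towards a resting consensus point.

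\begin{assumption}\label{a:noise}
The noise is isotropic, and $\E\log|\rho\mathbf e+s\theta|<0$ for a unit vector $\mathbf e$ and $\theta\sim\mathcal N(0,I_d)$.
\end{assumption}

By Jensen's inequality, the second condition holds if $\rho^2+ds^2\le1$.

\begin{remark}\label{r:steer}
For each of the three noises, $(U_{\kb},U_{2\kb})$ has an everywhere positive density. Moreover, $u_{(0)}$ and $u_{(1)}$ lie in the convex hulls of $U_{\kb}$ and $U_{2\kb}$, respectively. With positive probability, we can therefore place $u_{(0)}$ near any given point and, at the same time, $U_{2\kb}$ near any given configuration.
\end{remark}

\section{Stability analysis}
\label{sec:analysis}

The threshold is expressed through $\ell:=s\sqrt{2\log N}$ and
\begin{equation}\label{eq:cstar}
c_*:=\inf\Big\{\sum_{j=1}^Jt_j^2\;:\;J\in\mathbb N,\ t_j>0,\ t_1+t_1t_2+\dots+t_1\cdots t_J\ge1\Big\}.
\end{equation}
Clearly $1/4\le c_*\le1$, and numerically $c_*\approx0.65$. The choice $J=1$ describes an agent which receives one extreme kick. Larger $J$ describe agents which first move away from the consensus point and so amplify their later kicks.

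We first bound the growth of the agent system from above. We then show that the agents nearly attain this bound as long as they lag behind the target, and conclude with a Lyapunov function.

Let $\F_k$ be generated by the noise before step $k$, so that $U_k,v_k,m_k$ are $\F_k$-measurable. For isotropic noise we write
\[
\xi^i_k:=\frac{U^i_{k+1}-m_k}{D^i_k},\qquad G_k:=|m_{k+1}-m_k|+\ts,\qquad \Xi_k:=1+s\max_i|\theta^i_k| .
\]
Given $\F_k$, the $\xi^i_k$ are independent Gaussian vectors with covariance $s^2I_d$ and means of norm less than one. Also $|\xi^i_k|\le1+s|\theta^i_k|\le\Xi_k$, and
\begin{equation}\label{eq:D}
D^i_{k+1}=\big|D^i_k\xi^i_k-(m_{k+1}-m_k)\big|+\ts .
\end{equation}

\subsection{Maximal growth of the agent system}

The following estimate uses only that $m_k$ lies in the convex hull of the agents, so it holds for any loss.

\begin{proposition}\label{p:growth}
Let $b>1$. For isotropic or anisotropic noise, assume in addition that for some $T\in\mathbb N$
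\begin{equation}\label{eq:b}
b>2^{1/T}c_*^{-1/2}\big(\ell+(2+s\sqrt d)\sqrt T\big).
\end{equation}
Then there is an almost surely finite $C_\theta$, which depends on the noise but not on the initial datum or the loss, such that $\max_i|U^i_k|\le C_\theta\,(\ts+\max_i|U^i_0|)\,b^k$ for all $k$.
\end{proposition}

\begin{proof}
For additive noise, $\max_i|U^i_{k+1}|\le\max_i|U^i_k|+s\ts\max_i|\theta^i_k|$, and the growth is at most linear. The anisotropic case follows by applying the isotropic argument to each coordinate.

For isotropic noise, set $\zeta^i_k=2+s|\theta^i_k|$, $\hat G_k=\max_i\zeta^i_kD^i_k$ and $\hat G_{-1}=\max_iD^i_0$. By convexity $G_k\le\hat G_k$, so \eqref{eq:D} gives $D^i_{k+1}\le\zeta^i_kD^i_k+\hat G_k$. Therefore
\[
\hat G_k\le\max_i\sum_{j=1}^{k+1}\zeta^i_k\zeta^i_{k-1}\cdots\zeta^i_{k-j+1}\,\hat G_{k-j}.
\]
Let $\Gamma=\max_i\big(c_*^{-1}\sum_{k<T}(\zeta^i_k)^2\big)^{1/2}\ge1$. For $k<T$, the numbers $t_j=\zeta^i_{k-j+1}/\Gamma$ satisfy $\sum_jt_j^2\le c_*$, and so $\sum_jt_1\cdots t_j\le1$ by \eqref{eq:cstar}. By induction, $\hat G_k\le\Gamma^{k+1}\hat G_{-1}$ for $k<T$. Hence $\max_iD^i_T\le2\Gamma^T\max_iD^i_0$.

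By Gaussian concentration, the largest norm of $N$ standard Gaussian vectors in $\R^{dT}$ has mean at most $\sqrt{dT}+\sqrt{2\log N}$. Thus $\E\log(2\Gamma^T)<T\log b$ by Jensen's inequality and \eqref{eq:b}. Successive blocks of $T$ steps give independent copies of $\Gamma$, and the law of large numbers yields $\hat G_k\le C_\theta b^k\hat G_{-1}$. The claim follows from $|U^i_{k+1}|\le|m_0|+\sum_{j=0}^k\hat G_j$.
\end{proof}

\begin{theorem}\label{t:necessary}
Let $\Phi_s(x)=Ax$, where $A$ has spectral radius $a>1$.
\begin{enumerate}[(i)]
\item With additive noise, the loop is unstable for all $N$, $\kb$ and $\alpha$.
\item With isotropic or anisotropic noise, for every $\ve\in(0,1)$ there is $a_0=a_0(\ve,d,s,\kb)$ such that the loop is unstable whenever $a\ge a_0$ and
\[
\log N\le(1-\ve)\frac{c_*}{2\sigma^2\tau}\,a^{2/\kb}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases Proposition \ref{p:growth} applies with some $b<a^{1/\kb}$. For (ii), we fix $T$ with $2^{1/T}\sqrt{1-\ve}<1$ and then take $a_0$ large. Let $\psi\in\mathbb C^d$ be a unit left eigenvector for an eigenvalue of modulus $a$. Then
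\[
|\psi^\top x_{(n)}|\ge a^n\Big(|\psi^\top x_{(0)}|-\sum_{j\ge0}a^{-j-1}|u_{(j)}|\Big).
\]
If all agents start in the unit ball, the series is bounded by a finite random variable which does not depend on $x_{(0)}$. So the state diverges exponentially with probability at least $1/2$ if $|\psi^\top x_{(0)}|$ is large. By Remark \ref{r:steer}, such a datum is reached after two MPC steps with positive probability.
\end{proof}

\subsection{One-step estimates}

\begin{lemma}\label{l:laplace}
It holds $|m[U,v]-v|\le\err(U,v):=\big(\min_i|U^i-v|^2+\eta^2\big)^{1/2}$, where $\eta^2=\alpha^{-1}\log N$.
\end{lemma}

\begin{proof}
Let $E_i=\alpha(1+\nu)|U^i-v|^2$ and let $\pi_i$ be the normalized weights. Then $\sum_i\pi_iE_i=-\log\sum_ie^{-E_i}-\sum_i\pi_i\log\pi_i\le\min_iE_i+\log N$. We conclude by Jensen's inequality.
\end{proof}

Under Assumption \ref{a:plant}, we therefore have $v_{k+1}=v_k$ unless $\kb$ divides $k+1$, and in that case \eqref{eq:target0} gives
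\begin{equation}\label{eq:target}
|v_{k+1}|\le\vartheta|v_k|+a\,\err(U_{k+1},v_k)+2aw .
\end{equation}

The best agent may sit at the consensus point, so $D^i_k$ can drop to $\ts$ in one step. For lower bounds we use pairs of agents instead. For $i\ne j$, let $D^{ij}_k=\max\{D^i_k,D^j_k\}$. We write $\avg$ for the average over all ordered pairs $i\neq j$.

\begin{lemma}\label{l:onestep}
Consider isotropic noise and any adapted sequence $(m_k)$.
\begin{enumerate}[(i)]
\item There are independent copies $B^i_k\le\Xi_k$ of $|\rho\mathbf e+s\theta|$, with $(B^i_k)_i$ measurable with respect to $\F_{k+1}$ and independent of $\F_k$, such that $D^i_{k+1}\le B^i_kD^i_k+2G_k$.
\item There are $\F_{k+1}$-measurable $\omega^{ij}_k\in(0,1]$ such that $\Prob(\omega^{ij}_k\le t\,|\,\F_k)\le C(s)\,t$ for $t>0$, and
\[
D^{ij}_{k+1}\ge\omega^{ij}_k\max\Big\{D^{ij}_k,\frac{G_k}{1+|\xi^i_k|}\Big\}.
\]
\end{enumerate}
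\end{lemma}

\begin{proof}
(i) Write $U^i_k-m_k=|U^i_k-m_k|\,\mathbf e^i_k$ with a unit vector $\mathbf e^i_k$, and set $B^i_k=|\rho\mathbf e^i_k+s\theta^i_k|$. Rotation invariance gives the claims on the law. Since $U^i_{k+1}-m_k=D^i_k(\rho\mathbf e^i_k+s\theta^i_k)-\rho\ts\mathbf e^i_k$, the bound follows from \eqref{eq:D}.

(ii) Set $\omega^{ij}_k=\min\{1,|U^i_{k+1}-U^j_{k+1}|/(2D^{ij}_k)\}$. Given $\F_k$, each coordinate of $U^i_{k+1}-U^j_{k+1}$ is Gaussian with standard deviation at least $sD^{ij}_k$, which gives the probability bound. The triangle inequality gives $D^{ij}_{k+1}\ge\omega^{ij}_kD^{ij}_k$, and then $G_k\le D^i_{k+1}+|\xi^i_k|D^i_k\le(1+|\xi^i_k|)D^{ij}_{k+1}/\omega^{ij}_k$.
\end{proof}

\subsection{Estimates for a single block of MPC steps}
\label{sec:block}

For the rest of Section \ref{sec:analysis}, let Assumptions \ref{a:plant} and \ref{a:noise} hold, fix $\ve>0$, and suppose that
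\begin{equation}\label{eq:enough}
a\le b^{\kb},\qquad b:=\ell/\sqrt{(1+\ve)c_*}.
\end{equation}
The constants $C,c>0$ may change from line to line. They depend only on $\ve,d,\kb,\rho,s,\alpha,\ts,\vartheta,w$, and $N$ is large in terms of the same quantities.

Choose $t_1,\dots,t_J>0$ and $\delta\in(0,1/2)$ with $\sum_jt_1\cdots t_j\ge1$ and $e^{6\delta}\sum_jt_j^2<(1+\ve)c_*$. Set $g=e^{2\delta}b$, and let $\beta_j=gt_j$ for $j\le J$ and $\beta_j=2$ for $j>J$. Then all $\beta_j\ge2$, and for some fixed $\delta'>0$
\begin{equation}\label{eq:budget}
\sum_{j\le J}(e^\delta\beta_j)^2=(1-\delta')\ell^2 .
\end{equation}
We study the first $K$ iterations from a deterministic initial datum, with the notation
\[
K=\kb\lceil\ell^{1/2}\rceil,\qquad\Lambda=\ell^{\kb+2},\qquad
Y_k=|v_k|+\err(U_k,v_k)+\Lambda^3\ts,\qquad f=e^{-K^2}Y_0+\Lambda\ts .
\]
Here $Y_k$ measures the size of the loop, and $f$ is the accuracy we aim at within the block. For large $N$,
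\begin{equation}\label{eq:small}
\Lambda^2f\le2Y_0,\qquad\eta^2\le f\ts,\qquad af+2aw\le\Lambda f .
\end{equation}

By Lemma \ref{l:laplace}, $|m_k|+\ts\le Y_k$, and the agent nearest to $v_k$ has $D^i_k\le2Y_k$. Following this agent gives $\err(U_{k+1},v)\le|v|+4\Xi_kY_k$ for every $v$. With \eqref{eq:target} and $G_k\le Y_k+Y_{k+1}$, we obtain
\begin{equation}\label{eq:apriori}
Y_{k+1}+2G_k\le C\ell^{\kb}\,\Xi_kY_k .
\end{equation}
The event $\mathcal E_1=\{\Xi_k\le2\ell\text{ for all }k<K\}$ has probability at least $1-1/N$. On this event, the right-hand side of \eqref{eq:apriori} is at most $\Lambda Y_k$.

The next lemma shows that some agent advances by a distance $R_k$ towards any point, where $R_k$ is built from the earlier jumps of the consensus point. We need this simultaneously for all points, because $v_{k+1}$ may depend on $U_{k+1}$.

\begin{lemma}[Reach of the agents]\label{l:reach}
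Let $r>0$, and let $S$ be a set of at least $N/\Lambda$ agents with $r\le D^i_0\le e^{K^2}Y_0$. Put $G_{-1}=r$ and
\[
R_k=\sum_{j=1}^{k+1}\beta_1\cdots\beta_j\,G_{k-j}.
\]
There is an event $\mathcal E_2$ of probability at least $1-1/N$ such that, on $\mathcal E_1\cap\mathcal E_2$,
\begin{equation}\label{eq:reach}
\err(U_{k+1},v)\le\max\{|v-m_k|-R_k,\ f\}\qquad\text{for all }k<K\text{ and }|v|\le\Lambda^KY_0 .
\end{equation}
\end{lemma}

\begin{proof}
Fix a minimal $\ell^{-2}$-net of the unit sphere and a minimal $(f/\ell)$-net of the ball of radius $\Lambda^KY_0$. A \emph{pattern} consists of a time $k<K$, points $z_2,\dots,z_{k+1}$ of the first net and a point $v'$ of the second. Since $K^2=O(\ell)$, there are $e^{O(\ell)}=N^{o(1)}$ patterns. Agent $i$ \emph{follows} the pattern if
\[
\big|\xi^i_{k+1-j}-(\beta_j+2)z_j\big|\le1\quad(2\le j\le k+1),\qquad|\xi^i_k-y^i|\le e^{-3K^2},
\]
where $y^i$ is the projection of $(v'-m_k)/D^i_k$ onto the centered ball of radius $e^\delta\beta_1$.

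At each step the requirements on different agents are conditionally independent. Their conditional probabilities are at least $c\exp(-(e^\delta\beta_j+4)^2/(2s^2))$, with an extra factor $e^{-3dK^2}$ for the last step, which corresponds to $j=1$. By \eqref{eq:budget} and $\ell^2=2s^2\log N$, the product $\pi$ of these deterministic bounds is at least $N^{-1+\delta'-o(1)}$. By backward induction over the steps, the probability that no agent of $S$ follows the pattern is at most $(1-\pi)^{|S|}\le\exp(-N^{\delta'/2})$. Hence the event $\mathcal E_2$ that every pattern is followed by an agent of $S$ has the required probability.

Now fix an outcome in $\mathcal E_1\cap\mathcal E_2$, a time $k$ and a point $v$. Choose $v'$ with $|v'-v|\le f/\ell$. Choose $z_j$ within $\ell^{-2}$ of the direction of $m_{k+1-j}-m_{k+2-j}$, taking any direction if this vector vanishes. Let $i\in S$ follow this pattern. The component of $\xi^i_{k+1-j}$ in that direction is at least $\beta_j$. So \eqref{eq:D} gives $D^i_{k+2-j}\ge\beta_jD^i_{k+1-j}+G_{k+1-j}$, and by iteration
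\[
\beta_1D^i_k\ge R_k .
\]
On the other hand, Lemma \ref{l:onestep}(i) and \eqref{eq:apriori} give $D^i_k\le(2\Lambda)^ke^{K^2}Y_0$. Thus $U^i_{k+1}$ lies within $\min\{f/4,D^i_k\}$ of the point
\[
P=m_k+D^i_ky^i=m_k+\kappa(v'-m_k),\qquad\kappa\in(0,1],
\]
which satisfies $|P-v|\le(1-\kappa)|v-m_k|+\kappa f/\ell$. If $\kappa=1$ or $|v-m_k|\le f/4$, then $|P-v|\le f/4$. Otherwise $\kappa|v'-m_k|=e^\delta\beta_1D^i_k$ and $f<4|v-m_k|$, so that
\[
|P-v|\le|v-m_k|-\frac{\ell-4}{\ell+4}\,e^\delta\beta_1D^i_k\le|v-m_k|-(\beta_1+2)D^i_k .
\]
In all cases $\min_i|U^i_{k+1}-v|\le\max\{|v-m_k|-R_k-\ts,f/2\}$. By \eqref{eq:small}, $(t^2+\eta^2)^{1/2}$ is at most $f$ for $0\le t\le f/2$ and at most $t+\ts$ for $t>f/2$. This proves \eqref{eq:reach}.
\end{proof}

The pursuit of the target is now a deterministic matter. The number $\mu$ below bounds its duration, up to $O(\log\ell)$ steps.

\begin{lemma}\label{l:pursuit}
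In the setting of Lemma \ref{l:reach}, let $r\le Y_0$ and $\mu=\min\{K,\delta^{-1}\log(Y_0/r)\}$. On $\mathcal E_1\cap\mathcal E_2$,
\begin{align}
Y_k&\le\ell^{C(\mu+\log\ell)}e^{-ck}\,Y_0+2\Lambda^3\ts\qquad\text{for all }k\le K,\label{eq:Y1}\\
Y_K&\le\ell^C\max\Big\{e^{-K^2}Y_0,\ e^{-\delta\mu}\,\frac{Y_0}{r}\max\{G_{K-2},G_{K-1}\}\Big\}.\label{eq:Y2}
\end{align}
\end{lemma}

\begin{proof}
Since $Y_k\le\Lambda^kY_0$, estimate \eqref{eq:reach} applies to all targets of the block. Call step $k<K$ a \emph{catch} if $\err(U_{k+1},v_{k+1})\le f$, and a \emph{chase} otherwise. In a chase, \eqref{eq:reach} and Lemma \ref{l:laplace} imply $G_k\ge R_k$. The definition of $R_k$ gives
\begin{equation}\label{eq:R}
R_0\ge r,\qquad R_{k+1}\ge2R_k,\qquad|m_k|\le Y_0+R_k/\beta_1 .
\end{equation}
Let $X_k=\max\{|v_k|,Y_0\}$. Let $k_*$ be the first $k<K$ with $R_k\ge4X_k$, and $k_*=K$ if there is none.

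\emph{Before $k_*$.} For $k<k_*$ we have $|m_k|\le Y_0+4X_k/\beta_1$, and so $\err(U_{k+1},v_k)\le(1+4/\beta_1)X_k+Y_0$. By \eqref{eq:target} and \eqref{eq:enough}, a change of target gives $X_{k+1}\le(e^\delta b)^{\kb}(X_k+Y_0)$. It therefore multiplies $X_k+2Y_0$ by at most $(e^\delta b)^{\kb}$.

Fix $k<k_*$, and let $j\le k$ be minimal such that the steps $j,\dots,k-1$ are all chases. Either $j=0$, or step $j-1$ is a catch and $|v_j|\le|m_j|+f\le Y_0+4X_j/\beta_1+f$. In both cases $X_j\le2Y_0$, and hence
\[
X_k\le4(e^\delta b)^{k-j+\kb}\,Y_0 .
\]
Next, $R_{k'}\ge g^{k'-j-J}R_j$ for $j\le k'\le k$. This is clear for $k'\le j+J$. For larger $k'$ it follows by induction from $R_{k'}\ge\sum_{h=1}^Jg^ht_1\cdots t_hR_{k'-h}$. Since $R_j\ge2^jr$, $g=e^{2\delta}b$ and $e^\delta<2$, we obtain
\begin{equation}\label{eq:ratio}
\frac14<\frac{X_k}{R_k}\le\ell^Ce^{-\delta k}\,\frac{Y_0}{r}\qquad\text{for all }k<k_* .
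\end{equation}
In particular, $k_*\le\mu+C\log\ell$.

\emph{From $k_*$ on.} Suppose that $R_k\ge4X_k$ for some $k<K$. By \eqref{eq:R}, every $v$ with $|v|\le X_k$ satisfies $|v-m_k|\le R_k$, and so $\err(U_{k+1},v)\le f$. At a change of target, \eqref{eq:target} and \eqref{eq:small} then give $|v_{k+1}|\le\vartheta|v_k|+\Lambda f\le X_k$. Hence step $k$ is a catch and $R_{k+1}\ge4X_{k+1}$. By induction all steps from $k_*$ on are catches, and
\[
Y_k\le\vartheta^{(k-k_*)/\kb-1}\Lambda^{k_*}Y_0+C\Lambda f+\Lambda^3\ts\qquad\text{for }k_*<k\le K .
\]
Together with $Y_k\le\Lambda^{k_*}Y_0$ for $k\le k_*$, this proves \eqref{eq:Y1}.

\emph{The last two steps.} If $k\in\{K-2,K-1\}$ is a chase, then $k<k_*$. By \eqref{eq:R} we have $|m_{k-1}|\le2X_k$, and \eqref{eq:reach} gives $Y_k\le5X_k$. Now \eqref{eq:Y2} follows from $Y_K\le\Lambda^2Y_k$, $G_k\ge R_k$ and \eqref{eq:ratio}.

If both steps are catches, then $|m_{K-1}-v_{K-1}|\le f$, so $\err(U_K,v_{K-1})\le f$ by \eqref{eq:reach}. As $\kb$ divides $K$,
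\[
|v_K|\le\vartheta|v_{K-1}|+\Lambda f\le\vartheta\big(|v_K|+G_{K-1}+2f\big)+\Lambda f .
\]
Hence $Y_K\le C(G_{K-1}+\Lambda f)+\Lambda^3\ts$. This implies \eqref{eq:Y2}, because $\ts\le G_{K-1}$ and $e^{-\delta\mu}Y_0/r\ge1$.
\end{proof}

\subsection{Uniform bounds for all MPC steps}

By Assumption \ref{a:noise}, there are $p_1,c_1\in(0,1]$ with $\E(B^i_k)^{p_1}\le e^{-2c_1p_1}$. We define
\[
W_k=\Big(\frac1N\sum_i(D^i_k)^{p_1}\Big)^{1/p_1},\qquad Z_k=\max\{W_k,Y_k\},\qquad\pi^{ij}_k=\log_+\frac{Y_k}{D^{ij}_k},
\]
and the Lyapunov function
\[
V_k=\log Z_k+q\,\avg\pi^{ij}_k,\qquad q=(\log\ell)^2 .
\]
The second term penalizes agents whose noise is small compared with the size of the loop. During a pursuit $Z_k$ may grow, but the penalty decreases by more.

\begin{proposition}\label{p:drift}
If $Z_0\ge e^K\ts$, then $V_K\le V_0-cK$ with probability at least $1-\ell^{-2}$.
\end{proposition}

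\begin{proof}
Call agent $i$ \emph{active} if $D^i_0\le e^{K^2}Y_0$. If at least $N/\Lambda$ agents are active, let $S$ consist of the $\lceil N/\Lambda\rceil$ active agents with the largest $D^i_0$. We then apply Lemmas \ref{l:reach} and \ref{l:pursuit} with $r=\min\{Y_0,\min_{i\in S}D^i_0\}$. Otherwise, let $S$ be the set of all active agents, put $\mu=0$, and let $\mathcal E_2$ be the sure event.

Set $h^{ij}=\sum_{k<K}\log_+(1/(\Lambda\omega^{ij}_k))$. By Lemma \ref{l:onestep}(ii), $\E h^{ij}\le CK/\Lambda$. Let $\mathcal E_3$ be the event that $\avg h^{ij}\le1$ and that, for all $k<K$,
\[
\frac1N\sum_i\big(B^i_0\cdots B^i_{K-1}D^i_0\big)^{p_1}\le\big(e^{-c_1K}W_0\big)^{p_1},\qquad
\frac1N\sum_i\big(B^i_{k+1}\cdots B^i_{K-1}\big)^{p_1}\le\Lambda e^{-c_1p_1(K-k)} .
\]
By Markov's inequality, $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ fails with probability at most $2/N+CK/\Lambda+e^{-c_1p_1K}\le\ell^{-2}$. We work on this intersection. Iterating Lemma \ref{l:onestep}(i), and using \eqref{eq:apriori} and the subadditivity of $t\mapsto t^{p_1}$, we get
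\begin{equation}\label{eq:W}
W_K\le\ell^C\max\Big\{e^{-c_1K}W_0,\ \max_{k<K}e^{-c_1(K-k)}Y_k\Big\}.
\end{equation}
Lemma \ref{l:onestep}(ii) gives
\begin{equation}\label{eq:pairs}
D^{ij}_K\ge e^{-h^{ij}}\max\big\{\Lambda^{-K}D^{ij}_0,\ \ell^{-C}G_{K-2},\ \ell^{-C}G_{K-1}\big\}.
\end{equation}
Recalling that $Y_K\le\Lambda^KY_0$ and $K\log\Lambda=o(K^2)$, we distinguish three kinds of pairs.
\begin{enumerate}[1.]
\item If one of the two agents is not active, then $\pi^{ij}_K\le h^{ij}$.
\item If both are active and at least one is in $S$, then $\pi^{ij}_K\le\pi^{ij}_0+2K\log\Lambda+h^{ij}$. Such pairs form a fraction at most $4/\Lambda$ of all pairs.
\item If both are active and outside $S$, then $\pi^{ij}_0\ge\log(Y_0/r)\ge\delta\mu$. Each alternative in \eqref{eq:Y2}, combined with \eqref{eq:pairs}, gives $\pi^{ij}_K\le\pi^{ij}_0-\delta\mu+C\log\ell+h^{ij}$.
\end{enumerate}
If $\varphi$ denotes the fraction of pairs of the third kind, it follows that
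\begin{equation}\label{eq:penalty}
\avg\pi^{ij}_K\le\avg\pi^{ij}_0-\varphi\delta\mu+C\log\ell .
\end{equation}

If at most half of the agents are active, then $W_0\ge2^{-1/p_1}e^{K^2}Y_0$. So $Y_k\le e^{-K}W_0$ for $k\le K$, and \eqref{eq:W} gives $Z_K\le\ell^Ce^{-c_1K}Z_0$. If more than half are active, then $\varphi\ge1/5$, while \eqref{eq:Y1}, \eqref{eq:W} and $\ts\le e^{-K}Z_0$ give $Z_K\le\ell^{C(\mu+\log\ell)}e^{-cK}Z_0$. For large $N$ we have $q\delta/5\ge C\log\ell$. In both cases \eqref{eq:penalty} therefore yields $V_K-V_0\le-cK+C(\log\ell)^3$, and the last term is $o(K)$.
\end{proof}

\begin{theorem}\label{t:stable}
Let Assumptions \ref{a:plant} and \ref{a:noise} hold, and let $\ve>0$. There is $N_0=N_0(\ve,d,\kb,\rho,s,\alpha,\ts,\vartheta,w)$ such that the loop is stable whenever $N\ge N_0$ and
\[
\log N\ge(1+\ve)\frac{c_*}{2\sigma^2\tau}\,a^{2/\kb}.
\]
More precisely, there are $p>0$, $\varrho\in(0,1)$ and $C_N<\infty$, which may depend on $N$ but not on the initial datum, such that
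\[
\E|x_{(n)}|^p\le C_N+C(x_{(0)},U_0)\,\varrho^n\qquad\text{for all }n\ge0 .
\]
\end{theorem}

\begin{proof}
The hypothesis is \eqref{eq:enough}. We first control $V$ outside the good event. Let $\Omega_k=\avg\log(1/\omega^{ij}_k)$. By \eqref{eq:apriori} and Lemma \ref{l:onestep}, we always have
\[
\max_{k\le K}V_k-V_0\le\Delta:=2q\sum_{k<K}\Big(\log\big(C\ell^{\kb}\Xi_k\big)+\Omega_k\Big).
\]
Jensen's inequality and Lemma \ref{l:onestep}(ii) give $\E[e^{\Omega_k/2}\,|\,\F_k]\le C$, and $\E\,\Xi_k\le C\ell$. By the Cauchy--Schwarz inequality, applied one step at a time, $\E e^{\Delta/(8q)}\le\Lambda^K$. With $p=1/(16qK\log\Lambda)$, Jensen's inequality then gives $\E e^{2p\Delta}\le e$.

If $Z_0\ge e^K\ts$, Proposition \ref{p:drift} and the Cauchy--Schwarz inequality yield
\[
\E e^{p(V_K-V_0)}\le e^{-cpK}+\sqrt e/\ell=:\varrho_0 .
\]
Here $\varrho_0<1$ for large $N$, because $pK$ is of order $(\log\ell)^{-3}$. If $Z_0<e^K\ts$, then $V_0\le\log\ts+(q+1)K$. For every initial datum, we conclude that
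\[
\E e^{pV_K}\le\varrho_0\,e^{pV_0}+C_N .
\]
The same estimate holds conditionally on $\F_{jK}$ for every later block. Iterating it, and using $\Delta$ inside the blocks, we get $\E Y_k^p\le\E e^{pV_k}\le C_N+\sqrt e\,e^{pV_0}\varrho_0^{\lfloor k/K\rfloor}$ with a larger $C_N$. Finally, for $k=(n+1)\kb-1$, identity \eqref{eq:ustar} and Lemma \ref{l:laplace} give $|x_{(n+1)}|\le w+(1+\nu)Y_k+Y_{k+1}$.
\end{proof}

The norm of a normal matrix equals its spectral radius, so the two theorems combine as follows.

\begin{corollary}\label{c:threshold}
Let $\Phi_s(x)=Ax$ with $A$ normal of spectral radius $a$, let $a\nu/(1+\nu)\le\vartheta<1$, and let Assumption \ref{a:noise} hold. For fixed $d,\kb,\rho,s,\alpha,\ts,\vartheta,w$, the smallest $N$ for which the loop is stable satisfies
\[
\lim_{a\to\infty}\frac{\log N_{\min}}{a^{2/\kb}}=\frac{c_*}{2\sigma^2\tau}.
\]
\end{corollary}

\section{An example with anisotropic noise}
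\label{sec:aniso}

For $d=1$, Theorem \ref{t:stable} covers anisotropic noise as well. We now show that its conclusion fails for this noise when $d=2$.

\subsection{Description of the plant}

Let $x^{\refup}=0$ and
\begin{equation}\label{eq:example}
\Phi_s(x)=Ax,\qquad A=\begin{pmatrix}0&a\\0&a\end{pmatrix}.
\end{equation}
The target has the form $v_k=(z_k,z_k)$. We write $U^i_k=(P^i_k,Q^i_k)$ and $\bar Q_k=\ts+\max_i|Q^i_k|$. For $k\ge1$, let $z'_k=az_{k-1}$ if $\kb$ divides $k$, and $z'_k=z_{k-1}$ otherwise. Then \eqref{eq:plant} and \eqref{eq:ustar} give
\begin{equation}\label{eq:z}
|z_k-z'_k|\le a\bar Q_k .
\end{equation}

Only the second input acts on the unstable mode, but both inputs enter the loss in the same way. Once the agents are much more spread in the first coordinate, this coordinate alone decides which agent is best. The second coordinate is then no longer selected, and its growth rate is bounded independently of $N$. Meanwhile, the escaping target keeps the first coordinate spread. We prove that this situation can last forever.

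\subsection{Result}

\begin{theorem}\label{t:aniso}
Consider the plant \eqref{eq:example} with anisotropic noise, and let
\[
a>\max\big\{2,\ (\rho^2+2s^2)^{\kb/2}\big\}.
\]
There is $N_1=N_1(a,\kb,\rho,s)$ such that the loop is unstable for all $N\ge N_1$ and all $\alpha,\ts,\nu>0$.
\end{theorem}

\begin{proof}
In this proof, $m_k,D^i_k,\xi^i_k,G_k$ and the quantities of Lemma \ref{l:onestep} refer to the first coordinate, to which that lemma applies with $d=1$. The variable $\Xi_k$ refers to the full noise. Set $\gamma=a^{1/\kb}$, and choose $\ve\in(0,1/6)$ with
\[
b_0:=\max\big\{1,(\rho^2+2s^2)^{1/2}\big\}<\gamma^{1-6\ve}.
\]
Let $M$ be large and $M_k=M\gamma^k$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $M\to\infty$ with all other parameters fixed, and they are uniform in $k$. By Remark \ref{r:steer} and a shift of time, we may assume that
\[
|z_0-M|<1,\qquad|Q^i_0|<\ts,\qquad\Big|P^i_0-M\Big(\frac12+\frac i{4N}\Big)\Big|<1 .
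\]
Consider the following conditions at time $k$:
\begin{enumerate}[(a)]
\item $\Xi_{k-1}\le\log M_k$ (void for $k=0$);
\item the distances $|P^i_k-z_k|$, $i=1,\dots,N$, differ pairwise by at least $M_k^{1-2\ve}$;
\item $\bar Q_k\le M_k^{1-5\ve}$;
\item $D^{ij}_k\ge M_k^{1-\ve}$ for all $i\ne j$.
\end{enumerate}
They hold at $k=0$. We order them by time and then by letter, and show for each letter that it is the first to fail with probability $o(1)$. For (a), this is a union bound over Gaussian tails.

If all conditions hold up to (a) at time $k$, then $\bar Q_k\le3\Xi_{k-1}\bar Q_{k-1}$, and with \eqref{eq:z} we obtain
\begin{equation}\label{eq:zk}
\bar Q_k=o\big(M_k^{1-4\ve}\big),\qquad z_k=(1+o(1))\,Ma^{\lfloor k/\kb\rfloor}.
\end{equation}
In particular, the state diverges exponentially if no condition ever fails.

\emph{Condition (b).} The difference of two of the distances equals $\min\{|P^i_k-P^j_k|,|P^i_k+P^j_k-2z_k|\}$. Suppose that (b) is the first to fail, at time $k$. By \eqref{eq:z} and \eqref{eq:zk}, one of the numbers $|P^i_k-P^j_k|$ and $|P^i_k+P^j_k-2z'_k|$ is then at most $2M_k^{1-2\ve}$. Given $\F_{k-1}$, the number $z_k'$ is fixed, and $P^i_k\pm P^j_k$ are Gaussian with standard deviation at least $sM_{k-1}^{1-\ve}$ by (d). So this event has probability $O(M_k^{-\ve})$, and the sum over $k$ is $o(1)$.

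Let the \emph{leader} $I$ be the agent which minimizes $|P^i_k-z_k|$, and assume all conditions up to (b) at time $k$. For $i\ne I$,
\[
\Delta_i:=(P^i_k-z_k)^2-(P^I_k-z_k)^2\ge\max\big\{M_k^{2-4\ve},|P^i_k-P^I_k|\big\}.
\]
The corresponding difference in the second coordinate is $O(\bar Q_kM_k)=o(\Delta_i)$. Hence agent $i$ has weight at most $e^{-\alpha\Delta_i/2}$, and its distance from the leader is at most $2\Delta_i$. For large $M$, it follows that
\begin{equation}\label{eq:leader}
\big|m[U_k,v_k]-U^I_k\big|\le1/M_k .
\end{equation}

\emph{Condition (c).} Fix $T\in\mathbb N$. At each time $k_0=jT$ we start an auxiliary system from the true state and run it for $T$ steps with the same noise. Its target is multiplied by exactly $a$ at the multiples of $\kb$, and its consensus point is the position of its own leader, with ties broken by index. We mark its variables with a hat, and write $\hat{\bar Q}_k=\ts+\max_i|\hat Q^i_k|$.

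The auxiliary leaders are determined by $\F_{k_0}$ and the first coordinates of the noise. We condition on these, and let $\varsigma_k$ be the largest $L^2$ norm of the differences $\hat Q^i_k-\hat Q^{i'}_k$. Then \eqref{eq:cbo} gives
\[
\varsigma_{k+1}^2\le\rho^2\varsigma_k^2+2s^2(\varsigma_k+\ts)^2\le b_0^2(\varsigma_k+\ts)^2,
\]
so that $\varsigma_{k_0+t}\le(t+2)b_0^t\bar Q_{k_0}$. Each increment $\hat Q^i_{k+1}-\hat Q^i_k$ has $L^2$ norm at most $(1+s)(\varsigma_k+\ts)$. Therefore $\Gamma_j:=2\max_{0\le t\le T}\hat{\bar Q}_{k_0+t}/\bar Q_{k_0}$ satisfies
\[
\E[\Gamma_j\,|\,\F_{k_0}]\le C(s)NT^2b_0^T\le\gamma^{(1-6\ve)T},
\]
where the last inequality fixes our choice of $T$, independently of $M$.

As long as all conditions up to (b) hold, the two systems have the same leaders. Indeed, if the leaders agree at time $k$ and all coordinates differ by at most $\epsilon_k$, then \eqref{eq:leader} allows us to take $\epsilon_{k+1}=2\Xi_k(\epsilon_k+1/M_k)$. By (a), this stays $o(1)$ for $T$ steps. By \eqref{eq:z} and \eqref{eq:zk}, the two targets differ by $o(M_k^{1-4\ve})$. So (b) forces the leaders to agree at time $k+1$.

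It follows that $\bar Q_k\le2\hat{\bar Q}_k$ at these times. If (c) is the first to fail, at a time in $(jT,(j+1)T]$, then $2\ts\,\Gamma_0\cdots\Gamma_j\ge M_{jT}^{1-5\ve}$. By Markov's inequality, this has probability $O(M^{-(1-5\ve)}\gamma^{-\ve jT})$, and the sum over $j$ is $o(1)$.

\emph{Condition (d).} Assume that all conditions hold up to (c) at time $k$, and let $l<k$. By \eqref{eq:leader}, the leader at time $l$ lands within $\Xi_l(\ts+1)$ of $m_l$. Hence
\[
|m_{l+1}-z_{l+1}|\le|m_l-z_l|+(z_{l+1}-z_l)+O(\log M_{l+1}).
\]
Summing, we get $|m_l-z_l|\le(1+o(1))z_l$ for $l\le k$. With $c_2=(a-2)/(8a)$ and an absolute constant $C_2$, it follows that for $l<k$
\begin{equation}\label{eq:gap}
D^i_0\le C_2M,\qquad2G_l\le C_2M_{l+1},\qquad z_{l+1}-m_l\ge2c_2M_l\quad\text{if }\kb\text{ divides }l+1 .
\end{equation}
We extend the independent family $(B^i_l)$ to negative times and include the new variables in $\F_0$. Lemma \ref{l:onestep}(i) and \eqref{eq:gap} give
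\begin{equation}\label{eq:H}
D^i_l\le C_2M_lH^i_l\quad(l\le k),\qquad H^i_l:=\sum_{j\ge0}\gamma^{-j}B^i_{l-1}\cdots B^i_{l-j}.
\end{equation}
Since $\E B^i_l\le b_0<\gamma$, the number $\bar H=8\,\E H^i_l$ is finite.

The next definitions apply at all times, whether or not the conditions hold. Call $l$ \emph{regular} if $\kb$ divides $l+1$ and at least $3N/4$ agents have $H^i_l\le\bar H$. By Markov's inequality and the ergodic theorem, the regular times almost surely have a density, which is at least $1/(2\kb)$. At a regular time, let $S$ consist of the $\lceil N/8\rceil$ of these agents with the largest $D^i_l$, and let $r=\min_{i\in S}D^i_l$. For $N\ge8$, at least $N/2$ agents have $D^i_l\le r$, so at least a fifth of the pairs have $D^{ij}_l\le r$. For a constant $\beta>1$ chosen below, put $y=\min\{\beta r,c_2M_l\}$. We set $\chi_l=1$ if $l$ is regular and
\[
0\le\xi^i_l-\frac{y}{D^i_l}\le\frac{c_2}{C_2\bar H}\qquad\text{for some }i\in S,
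\]
and $\chi_l=0$ otherwise. Since $0\le y/D^i_l\le\beta$ on $S$, there is $N_1$, depending only on $\beta,a,\kb,\rho,s$, such that $\Prob(\chi_l=1\,|\,\F_l)\ge1/2$ at regular times whenever $N\ge N_1$.

If $l<k$ and $\chi_l=1$, then by \eqref{eq:gap} and \eqref{eq:H} some agent lands in $[m_l+y,z_{l+1}]$. The next leader is therefore at or above $m_l+y$, and $G_l\ge y$ by \eqref{eq:leader}. Define
\[
\Pi_l=\avg\log_+\frac{M_l}{D^{ij}_l},\qquad\Omega_l=\avg\log\frac{\gamma(1+|\xi^i_l|)}{\omega^{ij}_l},\qquad\zeta_l=\Omega_l-\frac{\log\beta}5\,\chi_l .
\]
By Lemma \ref{l:onestep}(ii), for $l<k$,
\[
\Pi_{l+1}\le\avg\log_+\frac{M_l}{\max\{D^{ij}_l,G_l\}}+\Omega_l\le\max\Big\{\Pi_l-\frac{\log\beta}5\chi_l,\ \log\frac1{c_2}\Big\}+\Omega_l .
\]
Since $\Pi_0=O(1)$, iteration gives
\begin{equation}\label{eq:lindley}
\Pi_k\le O(1)+\max_{0\le j<k}\sum_{l=j}^{k-1}\zeta_l .
\end{equation}

By Jensen's inequality, $\E[\Omega_l^2\,|\,\F_l]\le C_3^2$, with $C_3$ depending only on $\gamma$ and $s$. Thus
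\[
\E[\zeta_l\,|\,\F_l]\le\bar\zeta_l:=C_3-\frac{\log\beta}{10}\,\mathbf 1_{\{l\text{ regular}\}} .
\]
Choose $\beta$ with $\log\beta>20\kb C_3$. The averages of $\bar\zeta_l$ then converge almost surely to a negative limit, so $k^{-1}\max_{j<k}\big(\sum_{l=j}^{k-1}\bar\zeta_l\big)_+\to0$ almost surely. The law of $(\bar\zeta_l)$ depends neither on $M$ nor on the initial datum. The martingale with increments $\zeta_l-\E[\zeta_l\,|\,\F_l]$ has uniformly bounded conditional variances. For any $\ve'>0$, Kolmogorov's inequality on dyadic blocks shows that, with probability $1-o(1)$, its modulus is at most $\ve'\log M_k$ at every time $k$.

With probability $1-o(1)$, the right-hand side of \eqref{eq:lindley} is therefore at most $\ve N^{-2}\log M_k$ for all $k$. Each term in the average $\Pi_k$ is at most $N^2\Pi_k$. On this event, (d) cannot be the first condition to fail, and the proof is complete.
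\end{proof}

The two multiplicative noises can now be compared on one fixed plant.

\begin{corollary}
Let $(1-\lambda\tau)^2+2\sigma^2\tau\le1$, and consider the plant \eqref{eq:example} with $a=3$ and $\nu\le1/4$. For every $\kb$, $\alpha$ and $\ts$, and all sufficiently large $N$, the loop is stable with isotropic noise and unstable with anisotropic noise.
\end{corollary}

\begin{proof}
Assumption \ref{a:plant} holds with the constants $\|A\|=3\sqrt2$ and $\vartheta=3\sqrt2/5$. Assumption \ref{a:noise} holds for isotropic noise because $\rho^2+2s^2\le1$. We apply Theorems \ref{t:stable} and \ref{t:aniso}.
\end{proof}

\section{Conclusion}

For fully actuated plants with unconstrained control and a one-step quadratic loss, the stability of the coupled MPC--CBO system depends on how fast a finite agent system can expand. With additive noise the expansion is at most linear, which is too slow for every exponentially unstable linear plant. With isotropic noise the agents can expand by a factor of about $\sigma\sqrt{2\tau\log N/c_*}$ per iteration. Under our contraction assumptions, this determines the asymptotic threshold for normal matrices. The number $\kb$ of iterations enters it as an exponent and the number of agents only through $\sqrt{\log N}$, so additional iterations are far more effective than additional agents. With anisotropic noise, one coordinate can capture the selection and prevent the expansion of another, for arbitrarily large $N$.

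The threshold is asymptotic, and the moment order $p$ in Theorem \ref{t:stable} is small. We have not determined the stable range for moderate $N$, nor whether the divergence in Theorems \ref{t:necessary} and \ref{t:aniso} is almost sure. Proposition \ref{p:growth} holds for any loss, and hence for any input matrix and prediction horizon. It remains open whether it gives the sharp threshold in that generality.

\end{document}
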